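# The curvature of the central path is $O(n^{3/2}\log\bar\chi_A^*+n^2\log n)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Ye showed that the central path of a linear program with an $m\times n$ constraint matrix $A$ can be followed to its end in $O(n^{3.5}\log(\bar\chi_A+n))$ steps. Later work lowered the exponent to 2.5. For problems with interior primal and dual points, we bound both the Sonnevend curvature of the whole path and the number of steps from an approximately centered point by $O(n\sqrt r\,(\log\bar\chi_A^*+\sqrt n\log n))$, where $r=\min\{m,n-m\}$. For the 2-norm neighborhood, both bounds are tight over the problems with $\log\bar\chi_A\le L$, provided that $m\le n/2$, $m^2\ge Cn\log(nL)$ and $L\ge C\sqrt n\log n$ for an absolute constant $C$.

## 1 Introduction

We work with the linear programming pair

$$\text{Primal: minimize } c^Tx \text{ subject to } Ax=b,\ x\ge0, \tag{1}$$

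$$\text{Dual: maximize } b^Ty \text{ subject to } s=c-A^Ty\ge0. \tag{2}$$

Throughout, $A$ is a real $m\times n$ matrix of rank $m<n$, both problems have interior feasible points, and $r=\min\{m,n-m\}$. The columns $a_1,\dots,a_n$ are nonzero, since a zero column can be deleted. Products and quotients of vectors are componentwise, and $\mathbf e=(1,\dots,1)^T$.

A feasible point $w=(x,y,s)$ has parameter $\mu=x^Ts/n$ and *time* $t=\log\mu$. Let $\mathcal N(\beta)$ be the set of interior feasible points with $\|xs/\mu-\mathbf e\|\le\beta$. The *central path* $\mathcal N(0)$ has one point $(x(\mu),y(\mu),s(\mu))$ for each $\mu>0$. With dots denoting time derivatives along the path, the curvature integral of Sonnevend, Stoer and Zhao [15] is

$$\mathcal I=\int_{-\infty}^{\infty}\sqrt{\phi(t)}\,dt,\qquad \phi(t)=\|\dot x\dot s\|/\mu .$$

The condition number $\bar\chi_A$ is the largest value of $\|A_B^{-1}A\|$ over the bases $B$. Its infimum over positive column scalings of $A$ is $\bar\chi_A^*$.

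The layered interior point algorithm of Vavasis and Ye [16] combines ordinary path-following steps with layered least-squares (LLS) steps. Their main theorem, in the form of [17, Theorem 1], produces a crossover event every $O(n^{1.5}\log(\bar\chi_A+n))$ steps. There are $O(n^2)$ such events, so the total is $O(n^{3.5}\log(\bar\chi_A+n))$.

Monteiro and Tsuchiya [13] proved $\mathcal I=O(n^{3.5}\log(\bar\chi_A^*+n))$. Dadush, Huiberts, Natura and Végh [5] lowered the number of steps to $O(n^{2.5}\log n\log(\bar\chi_A^*+n))$. The straight line complexity theorem of Allamigeon et al. [2], used with $O(r)$ pieces per coordinate at accuracy $(n\bar\chi_A^*)^{-O(1)}$, gives $O(n^{1.5}r\log(\bar\chi_A^*+n))$. This is the best bound of this kind that we know from the literature.

Put

$$M(\chi)=n\sqrt r\,\bigl(\log\chi+\min\{r,\sqrt n\}\log n\bigr).$$

This note proves three results.

- The curvature satisfies $\mathcal I=O(M(\bar\chi_A^*))$ (Theorem 1).
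- Starting in $\mathcal N(1/4)$, an LLS method follows the central path of the given problem to an exact optimum in $O(M(\bar\chi_A^*))$ iterations, after one column scaling (Theorem 2).
- If $m\le n/2$, $m^2\ge Cn\log(nL)$ and $L\ge C\log^2n$, then some problem with $\log\bar\chi_A\le L$ requires $\Omega(n\sqrt m\,L)$ straight steps inside $\mathcal N(1/2)$ (Theorem 3).

For $m=n/2$, the coefficient of $\log\bar\chi_A^*$ thus falls from $n^{2.5}$ to $n^{1.5}$, and the latter order is optimal.

A crossover analysis pays at least $\log\bar\chi_A$ for each pair of variables. We assign a *level* to each variable so that coupled variables have levels within $O(\log n)$ of each other, however large $\bar\chi_A$ is. The condition number is then paid for only once per variable.

## 2 Two predictors in each iteration

Write $\chi=\bar\chi_A\ge1$. For $w\in\mathcal N(1/4)$ define

$$v=(xs/\mu)^{1/2},\qquad d=x/v=\mu v/s,\qquad D=\operatorname{diag}(d),$$

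$$Q=DA^T(AD^2A^T)^{-1}AD,\quad P=I-Q,\quad p=Pv,\quad q=Qv,\quad \phi_w=\|pq\|.$$

Then $0.86\le v_i\le1.12$, $\|v\|^2=n$ and $p^Tq=0$. On the central path, $d=x$, $p=\dot x/x$, $q=\dot s/s$ and $\phi_w=\phi(t)$.

An iteration from $w$ computes two targets. Both satisfy the equality constraints of (1) and (2).

**Affine-scaling target.** This is the pair $(Dq,\ \mu D^{-1}p)$.

**LLS target.** Call an index $i$ *primal* if $q_i\ge p_i$, and *dual* otherwise. Sort the indices by increasing $d_i$, and let the layers be the maximal runs of indices of one type. The vector $\hat x$ lexicographically minimizes the norms of the layers of $D^{-1}\hat x$, lowest layer first. The vector $\hat s$ does the same for $D\hat s$, highest layer first.

We move from $w$ toward each target for as long as the segment stays in the closure of $\mathcal N(1/2)$, and keep the endpoint with the smaller parameter. The step length is given by a quartic inequality in one variable, and the parameter is affine along each segment.

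If the new parameter is zero, the point is optimal and we stop. Otherwise we take one Newton centering step. By Mizuno, Todd and Ye [10], this step preserves $\mu$ and leads from $\mathcal N(1/2)$ to $\mathcal N(1/4)$ without leaving $\mathcal N(1/2)$.

Without the LLS target, this is the predictor-corrector method of [10]. Layerings that need no estimate of $\chi$ go back to [9], and the classification of indices by $p$ and $q$ is from [11].

**Lemma 1** *An iteration decreases $t$ by at least $1/(3\sqrt{\phi_w})$ if $\phi_w\ge1$, and by at least $(1+\log(1/\phi_w))/6$ if $0<\phi_w\le1$. If $\phi_w=0$, the algorithm stops.*

**Proof.** Give $w$ weight $\lambda$ and the affine-scaling target weight $1-\lambda$. The vector of complementary products is then $\mu(\lambda v^2+(1-\lambda)^2pq)$, with mean $\lambda\mu$. The point therefore stays in $\mathcal N(1/2)$ while $(1-\lambda)^2\phi_w/\lambda\le1/4$. This settles the case $\phi_w=0$.

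Otherwise $t$ decreases by at least $\sigma=2\operatorname{arsinh}(1/(4\sqrt{\phi_w}))$. The claims follow from $\sigma\ge0.49\min\{1,\phi_w^{-1/2}\}$ and $e^\sigma\ge1/(4\phi_w)$. ∎

Next we expand $Q$ over bases. The identity is classical [4], and the second-moment bound is of the kind used in volume sampling [3].

For any positive $d$, let $\tilde A=(AD^2A^T)^{-1/2}AD$. Its rows are orthonormal, and $Q=\tilde A^T\tilde A$. For a basis $B$, let $\pi_B=(\det\tilde A_B)^2$. Let $Z^B$ be the $n\times n$ matrix whose rows indexed by $B$ form $\tilde A_B^{-1}\tilde A$ and whose other rows vanish.

**Lemma 2** *For all $i,j$, we have $Q_{ji}=\sum_B\pi_BZ^B_{ji}$ and $\sum_B\pi_B(Z^B_{ji})^2\le1$. Moreover,*

$$|Q_{ij}|,\ |P_{ij}|\le\chi\min\{d_i/d_j,\ d_j/d_i\}. \tag{3}$$

**Proof.** The Cauchy–Binet formula gives $\sum_B\pi_B=1$. Let $A'$ be $\tilde A$ with column $i$ added to column $j$. The same formula gives

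$$1+Q_{ji}=\det(A'\tilde A^T)=\sum_B\pi_B(1+Z^B_{ji}).$$

By Cramer's rule, each nonzero term $\pi_B(Z^B_{ji})^2$ equals $\pi_{B-j+i}$. These bases are distinct, so the terms sum to at most 1.

Finally, $|Z^B_{ji}|\le\chi d_i/d_j$ and $Q$ is symmetric, which gives (3) for $Q$. For $P$, use $P_{ij}=-Q_{ij}$ when $i\ne j$, and $0\le P_{ii}\le1$. ∎

Any two feasible points satisfy

$$x^Ts'+x'^Ts=x^Ts+x'^Ts'. \tag{4}$$

For the analysis, fix basic optimal solutions $x^*$ and $s^*$, with supports $J$ and $K$. Then $|J|\le m$ and $|K|\le n-m$, so $|J||K|\le nr$.

Let $\xi=x^*/d$ and $\zeta=ds^*/\mu$. By (4), $v^T(\xi+\zeta)=n$. Also $v-\xi$ lies in the kernel of $AD$, and $v-\zeta$ lies in the range of $DA^T$. Hence

$$q=Q\xi,\qquad p=P\zeta,\qquad 0\le\xi_i,\zeta_i\le2n. \tag{5}$$

If $J$ or $K$ is empty, then $\phi_w=0$ everywhere and our upper bounds are trivial. We exclude this case.

**Lemma 3** *For $w\in\mathcal N(1/4)$ and every $i$,*

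$$|q_i|\le4n^3\chi\max_{j\in J}e^{-|\log(d_i/x_j^*)|},\qquad |p_i|\le4n^3\chi\max_{k\in K}e^{-|\log(d_is_k^*/\mu)|}.$$

**Proof.** By (3), $|Q_{ij}|\xi_j$ is at most both $\chi x_j^*/d_i$ and $\chi\xi_j^2d_i/x_j^*$. Likewise, $|P_{ik}|\zeta_k$ is at most both $\chi d_is_k^*/\mu$ and $\chi\zeta_k^2\mu/(d_is_k^*)$. Sum these bounds and use (5). ∎

## 3 Coupled variables have nearly equal levels

For positive $d$ and $u\in\mathbb R^m$, define the norm

$$\|u\|_d=\min\{\|D^{-1}z\|:Az=u\}=\|(AD^2A^T)^{-1/2}u\|.$$

For an index set $S$, let $V_S$ be the span of the corresponding columns. For $u\in V_S$, let $N_S(u)$ be the largest value of $\|z\|_\infty$ over the solutions of $Az=u$ that are supported on linearly independent columns in $S$. Define

$$\Gamma_i(d)=\max_{S\ni i}\ \inf_{0\ne u\in V_S}\frac{N_S(u)}{\|u\|_d}.$$

The algorithm never computes these numbers. The key fact about them is part (c) below, in which $\chi$ does not appear.

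**Lemma 4** *For positive $d,d'$ and all $i,j$:*

*(a) if $d\le\lambda d'$, then $\Gamma_i(d)\le\lambda\Gamma_i(d')$;*

*(b) $d_i\le\Gamma_i(d)\le\chi d_i/\sqrt{Q_{ii}}$;*

*(c) $\Gamma_j(d)\ge|Q_{ij}|\,\Gamma_i(d)/(3n)$.*

**Proof.** Part (a) follows from $\|u\|_d\ge\|u\|_{d'}/\lambda$.

For (b), note that $\|a_i\|_d=\sqrt{Q_{ii}}/d_i\le1/d_i$. The choice $S=\{i\}$ gives the lower bound. The choice $u=a_i$ gives the upper bound, because $N_S(a_i)\le\chi$.

For (c), assume $i\ne j$ and $Q_{ij}\ne0$, and put $\kappa=n/|Q_{ij}|\ge1$. By Lemma 2 and the Cauchy–Schwarz inequality, the bases with $Z^B_{ji}\ne0$ have total weight at least $Q_{ij}^2$. Since $\sum_B\pi_B\|Z^B\|_F^2\le n^2$, one of them has $\|\tilde A_B^{-1}\|\le\|Z^B\|_F\le\kappa$. For this basis,

$$\|D^{-1}z\|\le\kappa\|Az\|_d\quad\text{whenever $z$ is supported on $B$.} \tag{6}$$

Let $S$ attain $\Gamma_i(d)$. The expansion of $a_i\in V_S$ in the basis $B$ involves $a_j$, so $j\in B$ and $a_j\in V_S+V_{B-j}$. Choose a minimal $E\subseteq B$ such that $j\in E$ and $a_j\in V_S+V_{E-j}$.

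By minimality, the vectors supported on $E$ whose image lies in $V_S$ form a line, spanned by a vector $z^0$ with support exactly $E$. Thus, for every $k\in E$, the columns in $E-k$ are independent modulo $V_S$. Put $u^0=Az^0\in V_S$.

Take any nonzero $u\in V_{S\cup E}$. Write $u=u^1+Az$, with $u^1\in V_S$ and $z$ supported on $E-j$. For $k\in E$, let $\theta_k=z_k/z_k^0$. Then

$$u=(u^1+\theta_ku^0)+A(z-\theta_kz^0),$$

and $z-\theta_kz^0$ is supported on $E-k$. So every representation of $u^1+\theta_ku^0$ by independent columns in $S$ extends, with its coefficients unchanged, to a representation of $u$ by independent columns in $S\cup E$. Therefore

$$N_{S\cup E}(u)\ge N_S(u^1+\theta_ku^0)\ge\Gamma_i(d)\,\|u^1+\theta_ku^0\|_d .$$

Put $R=N_{S\cup E}(u)/\Gamma_i(d)$. Since $\theta_j=0$, we obtain $\|u^1\|_d\le R$, and then $|\theta_k|\,\|u^0\|_d\le2R$ for every $k\in E$. By (6),

$$\|Az\|_d\le\|D^{-1}z\|\le\max_k|\theta_k|\,\|D^{-1}z^0\|\le2\kappa R .$$

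Hence $\|u\|_d\le3\kappa R$. As $j\in S\cup E$, this proves (c). ∎

To obtain monotone functions of time, we evaluate $\Gamma_i$ on the max central path of [2],

$$\bar x_i(t)=\max\{x_i':Ax'=b,\ x'\ge0,\ x'^Ts^*\le ne^t\}.$$

The *level* of $i$ is $\Lambda_i(t)=\log\Gamma_i(\bar x(t))$.

Taking convex combinations with $x^*$ shows that $\bar x(t)\le\bar x(t')\le e^{t'-t}\bar x(t)$ for $t\le t'$. By Lemma 4(a), both $\Lambda_i(t)$ and $t-\Lambda_i(t)$ are nondecreasing.

Let $w\in\mathcal N(1/4)$ have time $t$. By (4), $x\le\bar x(t)$, and every $x'$ in the definition of $\bar x(t)$ satisfies $x'^Ts\le2n\mu$. So $d/2\le\bar x(t)\le3nd$, and

$$|\Lambda_i(t)-\log\Gamma_i(d)|\le\log(3n). \tag{7}$$

For $j\in J$, let $F_j(t)$ be the point of $[\log x_j^*,\ \log x_j^*+\log\chi]$ nearest to $\Lambda_j(t)$. For $k\in K$, let $G_k(t)$ be the point of $[\log s_k^*-\log\chi,\ \log s_k^*]$ nearest to $t-\Lambda_k(t)$. We call these functions *markers*. There are at most $n$ of them. Each is nondecreasing and 1-Lipschitz, and increases by at most $\log\chi$ in total.

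Let $T_h(t)$ be the set of indices $i$ for which some $j\in J$ and $k\in K$ satisfy

$$|\Lambda_i(t)-F_j(t)|\le h\quad\text{and}\quad|t-\Lambda_i(t)-G_k(t)|\le h.$$

A difference of two nondecreasing 1-Lipschitz functions is 1-Lipschitz. Hence

$$T_h(t)\subseteq T_{2h}(t')\quad\text{if }|t-t'|\le h. \tag{8}$$

**Lemma 5** *Let $w\in\mathcal N(1/4)$ have time $t$, and suppose $|p_iq_i|\ge\rho$ with $0<\rho\le1$. Then $i\in T_h(t)$ for $h=21\log n+3\log(1/\rho)$.*

**Proof.** Since $\|p\|,\|q\|\le\sqrt n$, both $|p_i|$ and $|q_i|$ are at least $\rho/\sqrt n$. By (5), some $j\in J$ and $k\in K$ satisfy $|Q_{ij}|\xi_j\ge\rho/n^{1.5}$ and $|P_{ik}|\zeta_k\ge\rho/n^{1.5}$. With $\delta=\rho/(2n^{2.5})$, it follows that

$$|Q_{ij}|,\ |P_{ik}|\ge\delta,\qquad \delta\le\xi_j,\zeta_k\le1/\delta .$$

We have $Q_{jj}\ge Q_{ij}^2\ge\delta^2$, and likewise $Q_{kk}\ge\delta^2$ if $k\ne i$. If $k=i$, the same bound follows from $q_i^2\le nQ_{ii}$.

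By Lemma 4(b) and (7), both $|\Lambda_j-F_j|$ and $|t-\Lambda_k-G_k|$ are at most $\log(3n)+2\log(1/\delta)$. By Lemma 4(c), applied in both directions, and (7), both $|\Lambda_i-\Lambda_j|$ and $|\Lambda_i-\Lambda_k|$ are at most $3\log(3n)+\log(1/\delta)$. These two bounds sum to $\log(648n^{11.5}/\rho^3)$, which is at most $h$ because $n\ge2$. ∎

**Corollary 1** *Let $w\in\mathcal N(1/4)$ have time $t$ and $\phi_w>0$. For $h\ge30\log n+3\max\{0,\log(1/\phi_w)\}$, the set $T_h(t)$ is nonempty and has at least $\phi_w/2$ elements.*

**Proof.** If $\phi_w<1$, apply Lemma 5 with $\rho=\phi_w/\sqrt n$. Otherwise let $U=\{i:p_iq_i\ge1/(4n)\}$, so that $U\subseteq T_h(t)$ by Lemma 5. Since $\sum_ip_iq_i=0$ and $p_iq_i\le v_i^2/4\le1/2$,

$$\phi_w\le\|pq\|_1=2\sum_i\max\{p_iq_i,0\}\le|U|+1/2 .$$

Thus $|U|\ge\phi_w/2$. ∎

## 4 The curved part of the path is short

Let $\Omega_h=\{t:T_h(t)\ne\emptyset\}$. For a set of times, $|\cdot|$ denotes Lebesgue measure.

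If the markers were constant, they would define a grid in the plane. Each monotone curve $(\Lambda_i,\,t-\Lambda_i)$ would then pass through $O(n)$ grid points. The next lemma shows that this picture remains valid outside a set of times proportional to the total motion of the markers.

**Lemma 6** *For every $h>0$ there is a set $\mathcal E$ of times such that*

$$|\mathcal E|\le36n\log\chi,\qquad|\Omega_h\setminus\mathcal E|\le16nrh,\qquad\int_{\mathbb R\setminus\mathcal E}|T_h(t)|\,dt\le1168n^2h .$$

**Proof.** *Separating the markers.* At each time, sort the values $F_j$ as $F_{(1)}\le F_{(2)}\le\cdots$. Put

$$\tilde F_1=F_{(1)},\qquad\tilde F_j=\max\{F_{(j)},\ \tilde F_{j-1}+h\}.$$

These operations are monotone and commute with adding a constant. So each $\tilde F_j$ is nondecreasing and 1-Lipschitz, and increases by at most $\log\chi$. The smallest $\tilde F_{j'}$ that is at least $F_{(j)}$ exceeds it by less than $h$. Define $\tilde G_k$ in the same way.

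A *cell* is a pair $(j,k)$ with $1\le j\le|J|$ and $1\le k\le|K|$. If $i\in T_h(t)$, then some cell satisfies $|\Lambda_i-\tilde F_j|\le2h$ and $|t-\Lambda_i-\tilde G_k|\le2h$. We say that $i$ *visits* this cell at time $t$.

All visits to $(j,k)$ take place in the interval

$$I_{jk}=\operatorname{conv}\{t:|t-\tilde F_j(t)-\tilde G_k(t)|\le4h\}.$$

Its left endpoint $t_{jk}$ is the first time at which $t-\tilde F_j-\tilde G_k\ge-4h$. Hence $t_{jk}$ is nondecreasing in $j$ and in $k$.

*Long cells.* Call a cell *long* if $|I_{jk}|>16h$, and *short* otherwise. Over the interval of a long cell, $\tilde F_j+\tilde G_k$ increases by at least $|I_{jk}|-8h\ge|I_{jk}|/2$. The sum of all the separated markers increases by at most $n\log\chi$ in total. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. So the union of the intervals of the long cells has measure at most $4n\log\chi$.

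*Irregular cells.* Put $\alpha_{jk}=\tilde F_j(t_{jk})$ and $\beta_{jk}=\tilde G_k(t_{jk})$. For $j<|J|$ and $k>1$, let

$$\epsilon_{jk}=(\alpha_{jk}-\alpha_{j,k-1})+(\beta_{j+1,k-1}-\beta_{j,k-1}).$$

Both differences are nonnegative, and telescoping gives $\sum\epsilon_{jk}\le n\log\chi$. Since $\alpha_{j+1,k-1}\ge\alpha_{j,k-1}+h$ and $\beta_{jk}\ge\beta_{j,k-1}+h$,

$$\alpha_{j+1,k-1}-\alpha_{jk}\ge h-\epsilon_{jk},\qquad\beta_{jk}-\beta_{j+1,k-1}\ge h-\epsilon_{jk}. \tag{9}$$

Fix a *diagonal*, meaning the cells with a given value of $j+k$. Number its cells $1,\dots,N$ by increasing $j$, and put $\psi_u=\sum_{u'<u}(h/2-\epsilon_{u'})$. Call cell $u$ *regular* if $\psi_u\ge\psi_{u'}$ for all $u'<u$. For such a cell, (9) gives

$$\alpha_u-\alpha_{u'}\ge(u-u')h/2,\qquad\beta_{u'}-\beta_u\ge(u-u')h/2\qquad(u'<u). \tag{10}$$

The running maximum of $\psi$ starts at 0. It rises only at regular cells $u\ge2$, by at most $h/2$ each time, and it ends at or above $\psi_N=(N-1)h/2-\sum_{u<N}\epsilon_u$. So the diagonal has at most $2\sum_{u<N}\epsilon_u/h$ irregular cells.

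Altogether there are at most $(2n\log\chi)/h$ irregular cells. The intervals of the short ones have total length at most $32n\log\chi$. Let $\mathcal E$ be the union of the intervals of all long or irregular cells. This proves the first bound. The second holds because there are at most $nr$ short cells.

*Visits outside $\mathcal E$.* Only short regular cells are visited outside $\mathcal E$. During a visit by $i$ to a short cell, $\Lambda_i$ is within $18h$ of $\alpha_{jk}$, and $t-\Lambda_i$ is within $18h$ of $\beta_{jk}$.

Suppose that $i$ visits short regular cells $u'<u$ of one diagonal, with $u-u'>72$. By (10), $\Lambda_i$ is strictly larger at the visit to $u$, while $t-\Lambda_i$ is strictly smaller. This is impossible, since both functions are nondecreasing.

So each index visits at most 73 short regular cells on each of at most $n$ diagonals. It spends time at most $16h$ in each, which gives the third bound. ∎

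We also need to control the curvature on $\mathcal E$.

**Lemma 7** $\displaystyle\int_{\{\phi\ge1\}}\phi(t)\,dt=O(nr\log(n\chi))$.

**Proof.** Assume $r=m$. The other case follows by exchanging $(x,p,J)$ with $(s,q,K)$.

Put $R=2\log(32n^7\chi^2)$. Let $U$ be the union of the intervals $[\log x_j^*-R,\ \log x_j^*+R]$ for $j\in J$, and let $S(t)=\{i:\log x_i(e^t)\in U\}$. Let $\Delta(t)$ be the distance from $t$ to $\{\log(x_j^*s_k^*):j\in J,\ k\in K\}$.

By Lemma 3, $|p_iq_i|\le16n^6\chi^2e^{-\Delta(t)}$ for all $i$, and $|p_iq_i|\le16n^6\chi^2e^{-R}$ for $i\notin S$. Taking the geometric mean gives

$$\epsilon(t):=\sum_{i\notin S}|p_iq_i|\le\tfrac12e^{-\Delta(t)/2},\qquad\int\epsilon(t)\,dt\le2nr .$$

Since $p+q=\mathbf e$ and $p^Tq=0$,

$$\|p_S\|^2=\sum_{i\in S}p_i-\sum_{i\in S}p_iq_i\le\sum_{i\in S}p_i+\epsilon(t).$$

Now $p_i$ is the derivative of $\log x_i$. By a change of variables, the integral of $p_i\mathbf 1_U(\log x_i)$ over any bounded interval is at most $|U|\le2mR$. Therefore $\int\|p_S\|^2dt\le2nmR+2nr$.

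Finally,

$$\phi\le\|p_S\|+\|p_S\|^2+\tfrac12\le2\|p_S\|^2+\tfrac34 .$$

So $\phi\le8\|p_S\|^2$ wherever $\phi\ge1$. ∎

**Theorem 1** *Suppose that (1) and (2) have interior feasible points. For $0<\epsilon\le1$,*

$$|\{t:\phi(t)\ge\epsilon\}|=O\bigl(n\log\bar\chi_A^*+nr\log(n/\epsilon)\bigr). \tag{11}$$

*Moreover, $\mathcal I=O(M(\bar\chi_A^*))$. In particular, $\mathcal I=O(n^{3/2}\log\bar\chi_A^*+n^2\log n)$.*

**Proof.** Column scaling does not change $\phi$, so it suffices to prove the bounds with $\chi$ in place of $\bar\chi_A^*$. Corollary 1 and Lemma 6 give (11).

Applying (11) to the ranges $e^{-u-1}\le\phi<e^{-u}$, for $u=0,1,\dots$, shows that $\{\phi<1\}$ contributes $O(n\log\chi+nr\log n)$ to $\mathcal I$. This is $O(M(\chi))$, since $\sqrt r\le\min\{r,\sqrt n\}$.

Now take $\mathcal E$ from Lemma 6 with $h=30\log n$. By Lemma 7 and the Cauchy–Schwarz inequality, $\{\phi\ge1\}\cap\mathcal E$ contributes

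$$O\Bigl(\sqrt{n\log\chi\cdot nr\log(n\chi)}\Bigr)=O(n\sqrt r\log(n\chi)).$$

The set $\{\phi\ge1\}\setminus\mathcal E$ has measure $O(nr\log n)$. The integral of $\phi$ over it is $O(n^2\log n)$ by Corollary 1 and Lemma 6. It is also $O(nr\log(n\chi))$ by Lemma 7. Hence this set contributes

$$O\Bigl(n\sqrt r\,\min\bigl\{\sqrt n\log n,\ \sqrt{r\log n\cdot\log(n\chi)}\bigr\}\Bigr).$$

The last square root is at most $r\log n+\log(n\chi)$, so this contribution is also $O(M(\chi))$. ∎

## 5 A smaller count of iterations

Short steps can be charged to the curvature integral, as in [15, 18]. The next two lemmas supply the form of this comparison that we need.

**Lemma 8** *Let $w\in\mathcal N(1/2)$, define $v$ and $d$ as in Section 2, and put $\theta=d/x(\mu)$. Then $2/3\le\theta_i\le3/2$, $\|\theta-\mathbf e\|\le1/2$ and $\|\theta^{-1}-\mathbf e\|\le1/2$. Also $1/3\le s_i/s_i(\mu)\le2$.*

**Proof.** Here $0.7\le v_i\le1.23$ and $\|v-\mathbf e\|\le0.3$. We have $x/x(\mu)=v\theta$ and $s/s(\mu)=v/\theta$, so (4) gives $\sum_iv_i(\theta_i+1/\theta_i)=2n$. Therefore

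$$\sum_iv_i\frac{(\theta_i-1)^2}{\theta_i}=2n-2\sum_iv_i=\|v-\mathbf e\|^2 .$$

Thus $\sum_i(\theta_i-1)^2/\theta_i<0.13$. This sum is unchanged when $\theta$ is replaced by $\theta^{-1}$, and the claims follow. ∎

**Lemma 9** *Let $w\in\mathcal N(1/4)$ have time $t$ and $\phi_w\ge1$, and put $\sigma=1/(3\sqrt{\phi_w})$. Then $\int_{t-\sigma}^t\sqrt{1+\phi(t')}\,dt'\ge1/17$.*

**Proof.** Write $\omega=\sqrt{1+\phi}$, and let $p',q'$ be the vectors $p,q$ of the central point. Since $p'+q'=\mathbf e$, we have $(p_i'-q_i')^2=1-4p_i'q_i'$. So the entries of $p'$, $q'$ and $p'-q'$ are at most $2\omega$ in absolute value.

The vector $p'/\theta$ lies in the kernel of $AD$, and $\theta q'$ lies in the range of $DA^T$. Put $f=v-p'/\theta-\theta q'$. Lemma 8 gives $\|f\|\le0.3+2\omega\le3\omega$. From $p=p'/\theta+Pf$ and $q=\theta q'+Qf$ we get

$$\phi_w\le\phi(t)+27\omega(t)^2\le28\omega(t)^2 .$$

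On the central path, differentiating $xs=\mu\mathbf e$ twice gives $\ddot x/x+\ddot s/s=\mathbf e-2p'q'$. Projecting with the matrix $P'$ of the central point yields $\dot p'=(I-2P')(p'q')$, so $\|\dot p'\|=\phi$.

The derivative of $p'q'$ is $(q'-p')\dot p'$, whose norm is at most $2\omega^3$. Hence $1/\omega$ is 1-Lipschitz. On $[t-\sigma,t]$ it follows that $1/\omega\le\sqrt{28/\phi_w}+\sigma\le17\sigma$. ∎

The LLS target handles the long straight parts of the path. Put $H=10n^3\chi$ and $g=200n^2\chi H^2$. Call the numbers $x_j^*s_k^*$, with $j\in J$ and $k\in K$, *critical values*. An iterate is *remote* if $[\mu/g,\,g\mu]$ contains no critical value.

**Lemma 10** *Let $w\in\mathcal N(1/4)$ be remote. Let $\mu^-$ be the largest critical value below $\mu$, or $0$ if there is none. The iteration reduces the parameter to at most $g\mu^-$.*

**Proof.** A primal index has $q_i\ge0.43$, and a dual index has $p_i\ge0.43$. By Lemma 3, $d_i$ is within a factor $H$ of some $x_j^*$ in the first case, and of some $\mu/s_k^*$ in the second. Since $w$ is remote, the values of $d$ in different layers are separated by a factor of at least $g/H^2$.

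We claim that

$$\begin{aligned}x_j^*/d_i&\le H\mu^-/\mu&&\text{if $i$ is dual, $j\in J$ and $d_j\le d_i$,}\\ d_is_k^*/\mu&\le H\mu^-/\mu&&\text{if $i$ is primal, $k\in K$ and $d_k\ge d_i$.}\end{aligned} \tag{12}$$

Indeed, each left side is at most $2n$ by (5). It is also within a factor $H$ of a critical value divided by $\mu$. Since $2nH<g$, that critical value is at most $\mu^-$.

Multiply the weights $d_i$ in the $u$th layer by $\tau^u$, and let $D_\tau,Q_\tau$ be the resulting matrices. The entries of $D_\tau Q_\tau D_\tau^{-1}$ are rational in $\tau$, and they are bounded by $\chi$ because of (3). So this matrix has a limit $Z$ as $\tau\to\infty$.

The LLS solutions are the limits of the corresponding weighted least-squares solutions [16, Lemmas 4 and 5]. That is, $\hat x=Zx=Zx^*$ and $\hat s=(I-Z^T)s=(I-Z^T)s^*$. With $\hat Q=D^{-1}ZD$,

$$\hat q:=\hat x/d=\hat Qv=\hat Q\xi,\qquad\hat p:=d\hat s/\mu=(I-\hat Q^T)v=(I-\hat Q^T)\zeta .$$

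Within a layer, the entries of $\hat Q$ and $I-\hat Q$ are limits of entries of orthogonal projections. They are therefore symmetric and at most 1 in absolute value. If $j$ lies in a higher layer than $i$, then $\hat Q_{ij}=0$. If it lies in a lower layer, then $|\hat Q_{ij}|\le\chi d_j/d_i\le\chi H^2/g$.

Put $\eta=1/(100n)$ and $\rho=n\chi H\mu^-/\mu\le\eta/2$. By (12) and these entry bounds, $|\hat q_i|\le\rho$ for dual $i$, and $|\hat p_i|\le\rho$ for primal $i$. Furthermore,

$$\|\hat p+\hat q-v\|_\infty=\|(\hat Q-\hat Q^T)v\|_\infty\le n\chi H^2/g=\eta/2 .$$

This last estimate is our form of [17, Lemma 2 and Corollary 1].

Give $w$ weight $\lambda\in(0,1]$ and the LLS target weight $1-\lambda$, where $\lambda\ge\rho/\eta$. The $i$th complementary product is then $\lambda\mu(v_i+\epsilon_i)(v_i+\epsilon_i')$, with $|\epsilon_i|,|\epsilon_i'|\le\eta$. This differs from $\lambda\mu v_i^2$ by at most $3\eta\lambda\mu$. So the proximity is at most $0.28/0.97<1/2$, and the parameter is at most $2\lambda\mu$.

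Letting $\lambda$ decrease to $\rho/\eta$, we reach a parameter of at most $2\mu\rho/\eta\le g\mu^-<\mu$. Moving farther along the segment only decreases it. ∎

**Theorem 2** *From any point of $\mathcal N(1/4)$, the algorithm of Section 2 finds exact optimal solutions of (1) and (2) in at most*

$$17\,\mathcal I+O(n\log\bar\chi_A+nr\log n)=O(M(\bar\chi_A)) \tag{13}$$

*iterations. After one column scaling, the number is $O(M(\bar\chi_A^*))$.*

**Proof.** We count the iterations in three cases.

*Case I: $\phi_w\ge1$.* By Lemma 1, the intervals $(t-\sigma,t]$ of Lemma 9 are disjoint. By Corollary 1 and (8), they lie in $\Omega_{60\log n}$. Lemma 9 bounds their number by $17(\mathcal I+|\Omega_{60\log n}|)$. Lemma 6 gives $|\Omega_{60\log n}|=O(n\log\chi+nr\log n)$.

*Case II: $1/g<\phi_w<1$.* Put the iteration in class $u\ge0$ if $2^u\le1+\log(1/\phi_w)<2^{u+1}$. For iterations of class $u$, the intervals $(t-2^u/6,\,t]$ are disjoint. They lie in $\Omega_{2h}$, where $h=30\log n+6\cdot2^u$. By Lemma 6, their number is

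$$O\bigl(2^{-u}(n\log\chi+nr\log n)+nr\bigr). \tag{14}$$

There are $O(\log\log g)=O(\log n+(\log\chi)/n)$ classes. The total is $O(n\log\chi+nr\log n)$.

*Case III: $\phi_w\le1/g$.* Each such iteration terminates or decreases $t$ by at least $(\log g)/6$. So at most 13 of them start within a factor $g$ of any one critical value. The others are remote, and by Lemma 10 no two remote iterates have the same $\mu^-$. This case has at most $14nr+1$ iterations.

Together with Theorem 1, this proves (13).

Dadush, Huiberts, Natura and Végh [5] compute, in $O(m^2n^2+n^3)$ operations, a positive diagonal matrix $D_0$ with $\bar\chi_{AD_0}\le n(\bar\chi_A^*)^3$. Column scaling preserves the complementary products, and hence the central path and its neighborhoods. Applying (13) to the scaled problem gives the last claim. ∎

The same count improves the bound $O(n^{3.5}\log(\bar\chi_A^*+n)+n^2\log\log R)$ of [12] for the ordinary predictor-corrector method.

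**Corollary 2** *Started in $\mathcal N(1/4)$, the method of Mizuno, Todd and Ye reduces $\mu$ by a factor $R\ge3$ within $O(M(\bar\chi_A^*)+nr\log\log R)$ iterations.*

**Proof.** Case I and (14) use only the affine-scaling target, and (14) holds for every class $u$. An iteration of class $u$ other than the last has $2^u\le6\log R$. Sum (14) over these classes, and use the invariance of the method under column scaling. ∎

## 6 The leading term cannot be reduced

We construct problems in the inequality form (2). Say that a ratio of two slacks *switches* on an interval if it is at most $1/10$ at one end and at least $10$ at the other.

The building block has two parts. The first adapts the recursion of Allamigeon, Benchimol, Gaubert and Joswig [1]. The second steers the analytic center by repeating inequalities, as in the redundant Klee–Minty cubes of [7, 14].

**Lemma 11** *Let $\ell\ge1$ and $k\ge3$ be integers, and let $H_0=2^{\ell+3}$. There is a system of $O(\ell+4^k)$ homogeneous linear inequalities with integer coefficients, in two inputs $f_0,g_0$ and $2\ell+k$ private variables, with the following properties.*

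*(a) It has a strict solution for all positive inputs, and its solutions are bounded when the inputs are bounded.*

*(b) Each inequality involves at most four variables. All subdeterminants are at most $\Delta$ in absolute value, where $\Delta\ge2$ and $\log\Delta=O(2^\ell+k^2)$.*

*(c) At the analytic center for fixed positive inputs, the ratio of two designated slacks depends only on $\rho_0=\log_2(f_0/g_0)$. It switches on $2^{\ell+k-2}$ nonoverlapping subintervals of $[-H_0,H_0]$.*

**Proof.** Put $H_i=H_0/2^i$. The first part of the system is

$$0\le f_i\le2^{H_i}f_{i-1},\qquad f_i\le2^{H_i}g_{i-1},\qquad0\le g_i\le f_{i-1}+g_{i-1}\qquad(1\le i\le\ell).$$

Write $S=f_\ell+g_\ell$ and $z_0=f_\ell$. The second part is

$$\sigma_i:=2z_{i-1}-z_i\ge0,\qquad\sigma_i':=2S-2z_{i-1}-z_i\ge0,\qquad z_i+(2^i+1)S\ge0\qquad(1\le i\le k),$$

with the last inequality repeated $W_i$ times. Starting from $U_{k+1}=0$, define

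$$E_i=600\cdot3^{k-i},\qquad W_i=(2^i+2)\lceil2U_{i+1}+E_i\rceil,\qquad U_i=2^{-i}W_i+2U_{i+1}.$$

Then $U_i\le(1+2^{1-i})(4U_{i+1}+E_i+1)$. So $U_i=O(4^{k-i})$ and $\sum_iW_i=O(4^k)$.

If the two parts have $N'$ inequalities in all, add $N'$ further copies of $f_\ell\ge0$ and $N'$ of $g_\ell\ge0$. The designated slacks are $\sigma_k$ and $\sigma_k'$.

Choosing the private variables successively to be small and positive gives a strict solution. Each private variable is bounded above and below in terms of earlier ones. This proves (a). For (b), bound a subdeterminant by the product of the 1-norms of the distinct coefficient vectors. It remains to prove (c). The ratio depends only on $\rho_0$ by homogeneity.

*The first part.* The largest feasible values of the variables satisfy

$$\bar f_i=2^{H_i}\min\{\bar f_{i-1},\bar g_{i-1}\},\qquad\bar g_i=\bar f_{i-1}+\bar g_{i-1},$$

since the second part can be satisfied by $z_1=\dots=z_k=0$. The slacks of any solution, divided by those of the analytic center, sum to $3N'$. So the center has $\bar f_\ell/3\le f_\ell\le\bar f_\ell$ and $\bar g_\ell/3\le g_\ell\le\bar g_\ell$.

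Replace the sum in the recursion by a maximum. The binary logarithms of the resulting ratios satisfy $\rho_i=H_i-|\rho_{i-1}|$. By induction, this replacement lowers each of $\bar f_\ell,\bar g_\ell$ by a factor of at most $\prod_{i<\ell}(1+2^{-|\rho_i|})$.

Let $\rho_0\in[-H_0,H_0]$ be an integer, and put $\delta_i=H_i-|\rho_i|$. Then $\delta_{i+1}=\min\{\delta_i,|\rho_i|\}$. Whenever $|\rho_i|<H_{i+1}$, we have $|\rho_i|=\delta_{i+1}<\delta_i$, so these values $|\rho_i|$ are distinct nonnegative integers. Hence

$$\sum_{i<\ell}2^{-|\rho_i|}\le2+\sum_{i<\ell}2^{-H_{i+1}}\le3 .$$

It follows that $f_\ell/g_\ell$ is within a factor $3e^3<64$ of $2^{\rho_\ell}$.

At the points $\rho_0=-H_0+16j$, for $0\le j\le2^\ell$, the value $\rho_\ell$ alternates between $-8$ and $8$. The analytic center is continuous in the inputs, so $z_0/S$ sweeps across $[1/4,3/4]$ at least $2^\ell$ times.

*The second part.* Fix the variables of the first part at their central values, and normalize $S=1$. Then $z_1,\dots,z_k$ maximize

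$$\sum_i\bigl(\log\sigma_i+\log\sigma_i'+W_i\log(z_i+2^i+1)\bigr).$$

For the moment, replace the last logarithm on $z_i<-1$ by its tangent at $-1$, and require only $\sigma_i,\sigma_i'>0$. These conditions imply $z_i<1$. The modified function tends to $-\infty$ at the boundary and at infinity, so it has a maximizer.

At this maximizer, put $\lambda_i=1/\sigma_i+1/\sigma_i'$ and $\lambda_{k+1}=0$. Stationarity gives

$$\frac{W_i}{2^i+2}-2\lambda_{i+1}\le\lambda_i\le\frac{W_i}{2^i}+2\lambda_{i+1}.$$

By backward induction, $E_i\le\lambda_i\le U_i$. In particular, $\min\{\sigma_i,\sigma_i'\}\le2/E_i$.

Let $\Phi(z)=\min\{2z,\,2-2z\}$. Then $z_i=\Phi(z_{i-1})-\min\{\sigma_i,\sigma_i'\}$, and so

$$|z_i-\Phi^i(z_0)|\le\sum_{j\le i}2^{i-j}\cdot2/E_j\le0.01 .$$

Thus every $z_i$ exceeds $-1$. The point is therefore stationary for the unmodified concave function as well, and it is the true center.

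If $\Phi^{k-1}(z_0)=0$, then $\sigma_k'-\sigma_k\ge1.96$ and $\sigma_k\le1/300$. If $\Phi^{k-1}(z_0)=1$, the same holds with the two slacks exchanged. These cases alternate at the multiples of $2^{1-k}$. So every sweep of $[1/4,3/4]$ gives $2^{k-2}$ switches. ∎

We now arrange for the central path to run through many such blocks many times, without multiplying their condition numbers.

**Theorem 3** *There are absolute constants $c_0,C>0$ with the following property. Suppose $m\le n/2$, $m^2\ge Cn\log(nL)$ and $L\ge C\log^2n$. Then there are a problem (1)–(2) with $\log\bar\chi_A\le L$ and numbers $\mu_0>\mu_1>0$ such that every polygonal curve in $\mathcal N(1/2)$ from a point with $\mu\ge\mu_0$ to a point with $\mu\le\mu_1$ has at least $c_0n\sqrt m\,L$ segments.*

**Proof.** *Construction.* Fix a small absolute constant $\epsilon>0$, and then take $C$ large. Let $N=\lfloor\epsilon m\rfloor$ and $\gamma=\lfloor n/m\rfloor$. Let $\ell$ and $k$ be the largest integers with $2^\ell\le\epsilon L$ and $4^k\le\epsilon m$. Put $\Pi=3\gamma+1$ and $\beta=4n^22^{H_0}$.

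The *outer* variables are $\eta_1,\dots,\eta_{2N}$ and $u_0,\dots,u_\gamma$, all constrained to be nonnegative. Minimize $\sum_j\beta^{j\Pi}\eta_j$ subject to

$$u_i\le\eta_j+\beta^{j\Pi+3i}\qquad(i=0\text{ and $j$ odd; or }i\ge1\text{ and $j$ even}). \tag{15}$$

For each $i\ge1$, add a copy of the system of Lemma 11 with inputs $(u_0,u_i)$.

So far there are $2N+O(\gamma\log(nL))\le m$ variables and $O(\gamma(\epsilon m+\ell))\le n/2$ inequalities. Add nonnegative outer variables of unit cost until there are $m$ variables. Then repeat $\eta_1\ge0$ until there are $n$ inequalities.

This problem has optimal value 0, strict solutions and bounded level sets. Hence $A$ has rank $m$ and the central path exists.

*The condition number.* A row of $A_B^{-1}A$ is a multiple of $y^TA$ with one entry equal to 1, where $y$ spans the solution space of $m-1$ of the equations $a_j^Ty=0$. We show that $y$ can be scaled so that its coordinates are fractions with numerators and denominators at most $\Delta^{O(1)}$.

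An equation outside the blocks either equates two outer variables or sets one to zero. The chosen equations of block $i$ confine $(u_0,u_i)$ to a subspace of the plane. If that subspace is a line, Cramer's rule shows that it is spanned by an integer vector with entries at most $\Delta$.

If all outer coordinates of $y$ vanish, then $y$ is supported in a single block, because the solution space has dimension one. Cramer's rule then gives the claim.

Otherwise, one-dimensionality forces the private coordinates of each block to be determined by its inputs. They are linear forms in the inputs whose coefficients are ratios of subdeterminants. So it suffices to consider the outer coordinates.

- If $u_0=0$, the indicator of the outer variables that share a nonzero value extends to a solution. Hence all nonzero outer coordinates are equal, and we scale them to 1.
- If $u_0\ne0$, scale so that $u_0=1$. Any outer value other than 0 and 1 must be the slope of one of the lines above. Otherwise the indicator of the variables with that value would extend to a second, independent solution.

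This proves the claim. Each inequality involves at most four variables, so the entries of $y^TA$ are also fractions with numerators and denominators at most $\Delta^{O(1)}$. Therefore

$$\log\bar\chi_A\le\log n+O(\log\Delta)=O(\epsilon L+\log^2n)\le L .$$

*The central path.* Write $n\mu=\beta^\tau$. Let

$$h_i(\tau)=\min_j\max\{\tau-j\Pi,\ j\Pi+3i\},$$

where $j$ ranges over the indices paired with $i$ in (15). The central point has objective value at most $n\mu$, so $u_i\le2\beta^{h_i}$.

The values $\eta_j'=\beta^{\tau-j\Pi}/n$ and $u_i'=\beta^{h_i}/n$ extend to a feasible point with objective value at most $n\mu$. Its slacks satisfy $\sum_js_j'/s_j(\mu)=x(\mu)^Ts'/\mu\le2n$. So the central point also has $u_i\ge\beta^{h_i}/(2n^2)$.

For even $j\le2N$ and $1\le i\le\gamma$, consider the window

$$\tau=(2j-1)\Pi+3i+\delta,\qquad-1\le\delta\le1 .$$

These $N\gamma$ windows are disjoint. In the displayed window, $h_i=j\Pi+3i$ and $h_0=h_i+\delta$, the minima being attained at $j$ and $j-1$ respectively. Thus $u_0/u_i$ is within a factor $4n^2$ of $\beta^\delta$, and $\log_2(u_0/u_i)$ sweeps across $[-H_0,H_0]$.

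The private variables do not appear in the objective. On the central path, each block is therefore at its analytic center for the current inputs. By Lemma 11, the designated ratio of block $i$ switches $2^{\ell+k-2}$ times in this window.

*Counting segments.* Choose $[\mu_1,\mu_0]$ to contain all the windows. On a polygonal curve as in the statement, mark the first point that reaches the parameter of each switch endpoint.

By Lemma 8, the designated ratio at a marked point is within a factor 6 of its central value. So the affine function $\sigma_k-\sigma_k'$ of block $i$ changes sign at least $2^{\ell+k-2}$ times on the part of the curve belonging to one window. That part has at least $2^{\ell+k-2}-1$ interior vertices.

Parts belonging to different windows are disjoint. The number of segments is therefore at least $N\gamma(2^{\ell+k-2}-1)\ge c_0n\sqrt m\,L$, where $c_0$ depends only on $\epsilon$. ∎

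**Corollary 3** *Suppose $m\le n/2$, $m^2\ge Cn\log(nL)$ and $L\ge C\sqrt n\log n$, where $C$ is a sufficiently large absolute constant. Over the problems with $\log\bar\chi_A\le L$, the worst-case value of $\mathcal I$ and the worst-case iteration count of the algorithm of Section 2 are both $\Theta(n\sqrt m\,L)$.*

**Proof.** Theorems 1 and 2 give the upper bounds. The algorithm traces two segments per iteration, and all its points except the final one lie in $\mathcal N(1/2)$. Starting it at $\mu_0$ on the problem of Theorem 3 gives the lower bound on iterations. By (13),

$$c_0n\sqrt m\,L/2\le17\,\mathcal I+O(nL+nm\log n).$$

For large $C$, the last term is at most half of the left side. ∎

Outside this range we do not claim that the upper bound is tight. For example, when $m=n/2$ and $\log\bar\chi_A$ is polylogarithmic in $n$, our results leave the worst case between $n^{1.5}$ and $n^2$, up to logarithmic factors.

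Dadush, Ma, Natura and Végh [6] showed that the trust region method uses an optimal number of steps, up to a constant factor, in the 2-norm neighborhood. The results above estimate that number in terms of $A$. Strongly polynomial algorithms for linear programming were announced in 2026; see [8] and the account given there. They do not follow the central path, and by [1] no log-barrier path-following method has such a bound.
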